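# Conditional Lower Bounds for Observation Subset Selection with Rare False Positives

Claude

*Autonomous unpublished manuscript*

## Abstract

Radovilsky and Shimony select measurements in a tree-shaped Boolean *Bayesian network* (BN) with additive error $\epsilon+n\zeta_{max}$, where $n$ is the number of variables and $\zeta_{max}$ bounds the probability of a false positive. This guarantee is informative only for $\zeta_{max}<1/n$. We show, under standard complexity hypotheses, that the exponent in this restriction is optimal.

Fix $\delta>0$ and allow $\zeta_{max}\le n^{-1+\delta}$. On trees, a small fixed error $\epsilon$ then requires time $n^{\Omega(1/\sqrt\epsilon)}$, assuming Gap-ETH. On networks of treewidth two, assuming ETH, no polynomial time algorithm can find a selection of reward $\epsilon$ when one of reward $1-\epsilon$ exists. Both results hold with unit costs and no false negatives.

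## 1 Introduction

Suppose that a diagnostic system must name one hypothesis, and is rewarded if that hypothesis is true. Before answering it may order a batch of noisy tests, subject to a budget. When the variables are Boolean and their dependencies are given by a BN, choosing the batch is the *Boolean observation subset selection* (BOSS) problem of Radovilsky and Shimony [13].

Their algorithm applies *local compilation* to a tree of bounded branching factor. It uses the fact that, without false positives, one positive result settles the diagnosis. Only the all-negative outcome then needs to be tracked. False positives are ignored, at a price of $n\zeta_{max}$ in the error. This price looks like an artifact of a union bound, and one might expect richer performance profiles to remove it.

In this paper we show that the term reflects the complexity of the problem. The table summarizes the results for fixed $\delta\in(0,1)$ and small fixed $\epsilon>0$. The lower bounds in its last column are our contribution.

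| Topology | $\zeta_{max}=o(1/n)$ | $\zeta_{max}\le n^{-1+\delta}$ |
|---|---|---|
| Out-tree, branching factor two | error $o(1)$ in polynomial time [13] | error $\epsilon$ needs time $n^{\Omega(1/\sqrt\epsilon)}$, under Gap-ETH |
| Treewidth two | error $o(1)$ in polynomial time (Proposition 1) | error $1-\epsilon$ is impossible in time $n^{(\log n)^{1-\delta}}$, under ETH |

Assuming only $P\ne NP$, we also show that no fully polynomial scheme for trees can replace $n\zeta_{max}$ by $n^{1-\delta}\zeta_{max}$.

Our constructions encode constraints in the likelihood ratios of rare signals (Section 3). We apply this technique in two settings: a) trees (Section 4.1), and b) networks of treewidth two (Section 4.2).

## 2 Background

**Definition 2.1** (BOSS [13]). *An instance has a BN over $n$ Boolean state variables $\mathbf X$, hypotheses $\mathbf X_H\subseteq\mathbf X$, measurable variables $\mathbf X_M\subseteq\mathbf X_H$, and a budget $B$. Each $X_i\in\mathbf X_M$ has one test $Y_i$, with a cost and error rates $\theta_i=\Pr(Y_i=0|X_i=1)$ and $\zeta_i=\Pr(Y_i=1|X_i=0)\le\zeta_{max}$. The task is to choose a set $E$ of tests, of cost at most $B$, maximizing*
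$$\hat R(E)=\mathbb E\Big[\max_{X_i\in\mathbf X_H}\Pr(X_i=1\mid\text{outcomes of }E)\Big].$$

Equivalently, $\hat R(E)$ is the success probability of the best rule for naming a true hypothesis. Hence $\hat R$ is monotone in $E$. Also, altering the joint law of hypotheses and outcomes changes $\hat R$ by at most the total variation distance. Error always means additive loss in $\hat R$, and treewidth refers to the moral graph.

**Definition 2.2** (Restricted instance). *An instance is $\delta$-restricted if all costs are 1, all $\theta_i$ are 0, $\zeta_{max}\le n^{-1+\delta}$, and all probabilities are rationals of at most $n$ bits.*

For comparison with our lower bound, we record that the guarantee of [13] extends to bounded treewidth. The proof is a routine rounding of tables, of the kind used in [9, 13].

**Proposition 1** (Below the threshold). *For fixed treewidth, error $\epsilon+2n\zeta_{max}$ is achievable in time polynomial in the input length and $1/\epsilon$.*

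*Proof.* Setting all $\zeta_i$ to zero changes every reward by at most $n\zeta_{max}$. Afterwards,
$$\hat R(E)=1-\min_{X_i\in\mathbf X_H}\Pr(X_i=0,\text{ all tests in }E\text{ negative}).$$
Fix $i$. Variable elimination computes this probability by $O(n)$ products and marginalizations of non-negative tables of constant size. Test $j$ enters through one table, which is $(1,\theta_j)$ if it is selected and $(1,1)$ otherwise.

Maintain the lists of reachable tables with their costs. Take a geometric grid of ratio $1+\epsilon/(Cn)$, with zero as a separate cell. Among tables whose entries lie in the same cells, keep only the cheapest. The lists have polynomial length, and for a large constant $C$ the accumulated factor is at most $1+\epsilon$. Return the best feasible result over all $i$. ∎

The *exponential time hypothesis* (ETH) implies that 3SAT on formulas with $n_0$ variables and $O(n_0)$ clauses needs time $2^{\Omega(n_0)}$ [4]. Gap-ETH [3, 8] asserts the same for distinguishing satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses. All algorithms here are deterministic. We use two known facts, writing $\mathrm{ind}(G)$ for the independence number.

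**Fact 1** (PCP theorem and the linear-size reductions of [12]). *There are constants $d,\gamma>0$ for which the following is NP-hard: given $k$ and a graph $G$ with $m$ vertices and maximum degree at most $d$, distinguish $\mathrm{ind}(G)\ge k$ from $\mathrm{ind}(G)\le k-\gamma m$. Under Gap-ETH this needs time $2^{\Omega(m)}$.*

A *label cover* instance has a bipartite graph on $V_1\cup V_2$, an alphabet $\Sigma$, and a map $\pi_{uu'}:\Sigma\to\Sigma$ for each edge. A labeling satisfies an edge if this map sends the label of $u\in V_1$ to that of $u'\in V_2$.

**Fact 2** (Moshkovitz and Raz [11]). *For fixed $\nu>0$, a formula of size $n_0$ reduces in polynomial time to a biregular label cover instance of size $n_0^{1+o(1)}$ over a constant alphabet. If the formula is satisfiable, all edges can be satisfied. Otherwise at most a fraction $\nu$ can be.*

The closest earlier lower bounds concern exact solutions. BOSS is NP-hard by reduction from *Knapsack* [13]. Krause and Guestrin [5] proved that optimizing value of information is $NP^{PP}$-hard on polytrees, and that evaluating it is #P-hard in naive Bayes models. The related task of choosing $k$ independent variables with largest expected maximum has approximation schemes with running time $f(\epsilon)n^{O(1)}$ [10, 15]. Liu [6] excludes such schemes under two knapsack constraints, unless $W[1]=FPT$. That hardness comes from the constraints, whereas ours comes from the dependencies. We know of no earlier lower bound for approximating BOSS.

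## 3 Coincidence Networks

This section describes the component shared by both reductions, and two tools for tuning it.

**Definition 3.1** (Coincidence network). *A coincidence network has a target $W$ with prior odds $\omega_0$. The children of $W$ are switches $U_v$, with $\Pr(U_v=1|W=1)=\rho$ and $\Pr(U_v=1|W=0)=0$. Each switch has Boolean children called signals, of two kinds: alarms and probes.*

Write $P_0$ and $\mathbb E_0$ for probability and expectation given $W=0$. Under $P_0$ all signals are independent. Let $\Gamma_v$ and $L_v$ be the likelihood ratios, for $U_v=1$ against $U_v=0$, of the observed alarms and probes at $v$. The posterior odds of $W$ are
$$\omega=\omega_0\prod_v(1-\rho+\rho\,\Gamma_vL_v).\tag{1}$$

For small $\rho$, the probes at $v$ matter only when an alarm at $v$ is positive. We choose alarm strengths so that a coincidence of alarms brings $\omega$ to the decision threshold exactly when their switches form a constraint. The probes then break the tie. A single variable $W$ can thus carry many constraints, each at its own scale of likelihood ratio.

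To keep false positives rare, each individual probe must be weak. The first lemma measures how well weak probes break a tie.

**Lemma 1** (Weak probes). *Let $0<\eta\le\mu\le1/10$ and $0<z\le\mu^2$. Consider $j$ independent probes, each positive with probability $z$ under $P_0$ and $(1+\eta)z$ under the alternative. Let $L$ be their likelihood ratio, and suppose $x=jz\le2\mu$. Then, with absolute constants:*

*(a) $\mathbb E_0(L-1)^4=O(\eta^4)$.*

*(b) $\mathbb E_0(L-1)^+=\eta\,(x-x^2+O(\mu^3))$ and $\mathbb E_0\big(\frac L{1+\eta}-1\big)^+=\eta\,(x^2/2+O(\mu^3))$.*

*(c) For $\Lambda>0$ and $t\ge1$,*
$$g(\Lambda,t):=\frac{\mathbb E_0(\Lambda L-t)^+-(\Lambda-t)^+}{\Lambda^2}=O\Big(\eta\min\Big\{1,\frac{\eta^3}{|\ln(\Lambda/t)|^3}\Big\}\Big).$$

*Proof.* If $\nu$ probes are positive, then $L=(1+\eta)^\nu(1-\frac{\eta z}{1-z})^{j-\nu}$, and the second factor lies in $[1-\eta/4,1]$. So $|L-1|\le\eta2^\nu$. Since $\mathbb E_016^\nu\le\exp(15x)$, (a) follows.

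The same formula shows that $L>1$ iff $\nu\ge1$, and $L>1+\eta$ iff $\nu\ge2$. Let $F_i(s)=\Pr(\mathrm{Bin}(j,(1+s)z)\ge i)$. The expectations in (b) are $F_1(\eta)-F_1(0)$ and $F_2(\eta)/(1+\eta)-F_2(0)$. For $0\le s\le\eta$,
$$F_1'(s)=x(1-(1+s)z)^{j-1}=x-x^2+O(\mu^3).$$
Similarly, $F_2'(s)=x^2+O(\mu^3)$ and $F_2(s)=x^2/2+O(\mu^3)$. Integrating the derivatives of $F_1(s)$ and $F_2(s)/(1+s)$ gives (b).

For (c), put $u=\Lambda/t$ and $a=|1-1/u|$. Since $\mathbb E_0L=1$ and $\Lambda\ge u$,
$$0\le g\le u^{-1}\,\mathbb E_0(|L-1|-a)^+=O\big(u^{-1}\min\{\eta,\eta^4/a^3\}\big).$$
If $|\ln u|\le\eta$, use the first term of the minimum. Otherwise use the second, noting that $u^2|\ln u|^3/|u-1|^3$ is bounded. ∎

The second lemma supplies two-dimensional alarm strengths. It adapts Behrend's sphere construction [2].

**Lemma 2** (Matching levels). *Fix integers $f\ge2$ and $r\ge1$. One can compute in polynomial time vectors $\ell(j,e)\in\mathbb Z^2$, for $1\le j\le f$ and $1\le e\le m$, with entries of magnitude $O(m^{1/2+1/r})$, such that any $f$ of them satisfy:*

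*(a) If their indices $j$ are distinct, their sum is zero iff their indices $e$ are all equal.*

*(b) Otherwise, the coordinates of their sum are both at least $3$ or both at most $-3$.*

*Proof.* Let $s=\lceil m^{1/(2r)}\rceil$, and choose distinct points $x(e)\in\{0,\dots,s-1\}^{2r}$. Define $\varphi(e)\in\mathbb Z^2$ in base $fs$. Its first coordinate has digits $x_1,\dots,x_r$. Its second has digits $x_{r+1},\dots,x_{2r}$, plus the term $(fs)^r\|x(e)\|^2$. Set $\ell'(j,e)=\varphi(e)$ for $j<f$, and $\ell'(f,e)=-(f-1)\varphi(e)$. These entries have magnitude $O(s^{r+2})$.

No carries occur when $f-1$ digits are added. Thus $\sum_j\ell'(j,e_j)=0$ implies
$$\sum_{j<f}x(e_j)=(f-1)x(e_f),\qquad\sum_{j<f}\|x(e_j)\|^2=(f-1)\|x(e_f)\|^2.$$
Hence $\sum_{j<f}\|x(e_j)-x(e_f)\|^2=0$, and all $e_j$ are equal. The converse is immediate.

Let $g_j=f(f+1)^j-\sum_{l=1}^f(f+1)^l$. By uniqueness of expansions in base $f+1$, a sum of $f$ such integers vanishes iff their indices are distinct. Obtain $\ell(j,e)$ by adding $g_j\,(3+f\max\|\ell'\|_\infty)$ to both coordinates of $\ell'(j,e)$. ∎

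## 4 Hardness of Observation Selection in BNs

Each subsection defines its own parameters. In both, $m$ is assumed large compared with all constants.

### 4.1 BOSS in tree-shaped BNs

Let $(G,k)$ be as in Fact 1. Let $\mu\le1/10$ be a small constant depending on $d$ and $\gamma$, and let $1/m\le\eta\le\mu$. Both $\mu$ and $\eta$ are reciprocals of integers.

**Links.** Call every edge of $G$ a *link* of type 0. Give each vertex $v$ another $d-\deg v$ links of type 0, and $2d$ links of type 1, each leading to a fresh dummy vertex. Number the links $e=1,\dots,M$, so that $2dm\le M\le3dm$, and let $b(e)$ be the type. Greedily assign colors $\chi(e)\in\{1,\dots,6d\}$ so that links of equal color are disjoint. Set
$$Q=2M+\lceil(1+\eta)^{M/\mu+1}\rceil,\qquad H=Q^{150d+1},$$
$$\rho=Q^{-5},\qquad\alpha=H^{-4},\qquad\sigma=H^{-9},\qquad w=(\rho\alpha\sigma)^2.$$
Call one end of link $e$ *upper* and the other *lower*. Their *levels* are, respectively,
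$$Q^{25\chi(e)}(1+\eta)^{e/\mu-b(e)}\qquad\text{and}\qquad Q^{-25\chi(e)}(1+\eta)^{-e/\mu}.$$
The level $\lambda_i$ of every end $i$ lies in $[1/H,H]$. Finally, let
$$N=\Big\lceil\frac{\mu^3\eta}{wM}\Big\rceil,\qquad J=(NQ^3)^{\lceil1/\delta\rceil},\qquad K=QJ.$$

**One copy.** Form a coincidence network with $\omega_0=\sigma^2$ and a switch for every vertex, including dummies. There are at most $Q$ switches and at most $Q$ ends.

- For each end $i$ at $v$, the switch $U_v$ has $J$ alarms of level $\lambda_i$. Each is positive with probability $a_i/J$ if $U_v=1$ and $z_i/J$ otherwise, where $a_i=\alpha/\lambda_i$ and $z_i=\rho\sigma\alpha/\lambda_i^2$.
- For each original vertex $v$, the switch has $K$ probes. Each is positive with probability $(1+\eta)\mu/K$ if $U_v=1$ and $\mu/K$ otherwise.

A signal with probabilities $a>z$ is realized as a test of a new leaf $X$ below $U_v$. We take $\Pr(X=1|U_v=1)=(a-z)/(1-z)$, $\Pr(X=1|U_v=0)=0$, $\theta=0$ and $\zeta=z$.

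**The instance.** Hang $N$ independent copies and one untested fair coin below a root that is constantly 0. Reduce the branching factor to two by inserting exact duplicates of variables. Make every state variable a hypothesis. Any variable in a copy implies that copy's target. So the largest posterior is the maximum of $1/2$ and the posteriors of the $N$ targets. All costs are 1, and
$$B=N(2MJ+kK)\le N(k+1)K.$$

We have $J\le n\le NQ^3J\le J^{1+\delta}$ and $\zeta_{max}\le1/J$. The instance is therefore $\delta$-restricted. Moreover,
$$m^{3/\delta}\le n\le(m2^{\eta m})^{C},\tag{2}$$
where $C$ depends only on $d,\mu,\delta$.

In the next lemma and in (5), implied constants depend only on $d$. For $y\in[0,1]^{V(G)}$ define
$$\Phi(y)=d\mu\sum_vy_v-2\mu^2\sum_{uv\text{ edge of }G}y_uy_v.$$

**Lemma 3** (Value of the probes). *In one copy, observe all alarms and $y_vK$ probes at each original vertex $v$. Let $\omega$ be the posterior odds, and $\bar\omega$ the odds given only the alarms. Put $\Delta(t)=\mathbb E_0(\omega-t)^+-\mathbb E_0(\bar\omega-t)^+$. Then:*

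*(a) $\Pr(\omega>1)=O(wM/\eta)$.*

*(b) $0\le\Delta(t)=O(wM\eta)$ for all $t\ge1$.*

*(c) $\Delta(1)=w\eta\,(\Phi(y)+O(\mu^3M+1))$.*

*Proof.* Let $A$ be the set of positive alarms, and $\Lambda$ the product of their levels. Index alarms by their ends. A negative alarm has likelihood ratio below 1, so (1) gives
$$P_0(A)\le\prod_{i\in A}\frac{z_i}J,\qquad\bar\omega\le\sigma^2\prod_{i\in A}\frac{\lambda_i}{\rho\sigma}.$$
It also gives
$$\omega=\bar\omega\prod_v(1-s_v+s_vL_v),\qquad s_v=\frac{\rho\Gamma_v}{1-\rho+\rho\Gamma_v}.\tag{3}$$
Thus $\mathbb E_0[\omega|A]=\bar\omega$. A switch without a positive alarm has $s_v\le\rho$. If $|A|\le2$, then $\sum_vs_v\le3$, and convexity with Lemma 1(a) gives $\mathbb E_0[\omega^4|A]=O(\bar\omega^4)$.

Define $h(A)=P_0(A)\,\mathbb E_0[\omega\mathbf 1_{\omega>1}|A]$. The contribution of $A$ to $\Delta(t)$ lies between 0 and $h(A)$. We always have $h(A)\le P_0(A)\bar\omega$. For $|A|\le2$ we also have $h(A)=O(P_0(A)\bar\omega^4)$.

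Call $A$ *near* if it consists of an upper alarm of a link $e$ and a lower alarm of a link $e'$ of the same color. The other sets have total $h$-value $O(w/Q)$, as follows.

- Sets with $|A|\ge3$ contribute at most $\sigma^2(\sum_ia_i)^3\le\sigma^2(QH\alpha)^3=wQ^{13}/H$.
- If $|A|\le1$, then $\bar\omega\le\sigma H^2$. These sets contribute $O(H^{-28})=O(wQ^{10}/H^2)$.
- There are at most $(QJ)^2$ other pairs. Each has $P_0(A)\le w/(J\Lambda)^2$ and $\bar\omega\le\Lambda Q^{10}$. Either $\Lambda\ge Q^{24}$, giving $h(A)\le wQ^{-14}/J^2$, or $\Lambda\le Q^{-24}$, giving $h(A)=O(wQ^{-8}/J^2)$.

Now let $A$ be near. By the coloring, its alarms belong to different switches $v,v'$. Also
$$\Lambda=(1+\eta)^{(e-e')/\mu-b(e)}\in[1/Q,Q].$$
We have $\sum_ia_i\le Q^{-4}$, $Q\rho=Q^{-4}$, and $\rho\Gamma_v,\rho\Gamma_{v'}\ge H^8/2$. Therefore
$$P_0(A)=(1+O(Q^{-4}))\frac w{(J\Lambda)^2},\qquad\bar\omega=(1+O(Q^{-4}))\Lambda.$$
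In (3), change $s_v$ and $s_{v'}$ to 1 and all other weights to 0, one at a time. The factors are independent and non-negative with mean 1. So each step moves the product, in mean absolute value, by at most twice the change in the weight. Hence
$$\mathbb E_0\big[\,|\omega-\Lambda L_vL_{v'}|\;\big|\,A\big]=O(\Lambda Q^{-4}).$$

The $J^2$ near sets belonging to $(e,e')$ thus contribute $w\,g(\Lambda,t)+O(wQ^{-3})$ to $\Delta(t)$, where $g$ is taken with $L=L_vL_{v'}$. Summing,
$$\Delta(t)=w\sum_{\chi(e)=\chi(e')}g(\Lambda,t)+O(w/Q).\tag{4}$$
For fixed $e$, the values of $\ln\Lambda$ are at least $\eta/(2\mu)$ apart. Lemma 1(c) and $1/Q\le\eta$ give (b).

For (a), note that $\Pr(\omega>1)=\Pr(W=0)\,\mathbb E_0[(1+\omega)\mathbf 1_{\omega>1}]\le2\sum_Ah(A)$. The near sets contribute $O(w\sum_{e,e'}\min\{\Lambda^{-1},\Lambda^2\})$, which is $O(wM/\eta)$ by the same spacing.

For (c), a term of (4) with $e\ne e'$ has $|\ln\Lambda|\ge|e-e'|\eta/(4\mu)$. By Lemma 1(c), these terms of the sum total $O(\eta\mu^3M)$. For $e=e'$, apply Lemma 1(b) with $x_v=\mu y_v$, and $x_v=0$ at dummies. Up to $O(\eta\mu^3)$, a link $uv$ of type 0 gives $\eta\,(x_u+x_v-(x_u+x_v)^2)$. A link of type 1 at $v$ gives $\eta x_v^2/2$. Each original vertex lies on $d$ links of type 0 and $2d$ links of type 1. The squares cancel, leaving $\eta\Phi(y)$. ∎

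**Theorem 1** (Hardness of approximating BOSS on trees). *Fix $\delta\in(0,1)$. Consider $\delta$-restricted instances on out-trees of branching factor two, with $\mathbf X_H=\mathbf X$.*

*(a) Under Gap-ETH there is $\kappa>0$ such that, for every sufficiently small fixed $\epsilon>0$, no algorithm achieves error $\epsilon$ in time $O(n^{\kappa/\sqrt\epsilon})$.*

*(b) Unless $P=NP$, no algorithm achieves error $\epsilon+n^{1-2\delta}\zeta_{max}$ in time polynomial in $n$ and $1/\epsilon$.*

*Proof.* For a selection $E$, let $\bar\Phi(E)$ be the average of $\Phi$ over the copies. Let $E_0$ be the set of all alarms. Starting from $E_0$, add the probes of $E$ one copy at a time.

At a given step, let $t\ge1$ be the largest posterior odds outside the current copy. This variable is independent of that copy. By Lemma 3(a), $t=1$ except with probability $O(NwM/\eta)=O(\mu^3)$. Given $t$, the expected gain is $\Pr(W=0)\Delta(t)/(1+t)$, because
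$$\mathbb E\Big(\frac\omega{1+\omega}-\frac t{1+t}\Big)^+=\frac{\Pr(W=0)}{1+t}\,\mathbb E_0(\omega-t)^+.$$
Parts (b) and (c) of Lemma 3 now give
$$\hat R(E\cup E_0)-\hat R(E_0)=\frac{\Pr(W=0)Nw\eta}2\Big(\bar\Phi(E)+O(\mu^3M+1)\Big).\tag{5}$$
The leading factor is at least $\mu^3\eta^2/(4M)$.

Suppose $\mathrm{ind}(G)\ge k$. In every copy, select all alarms and all probes of an independent $k$-set. This is feasible and has $\bar\Phi=d\mu k$. By (5) and monotonicity, any $E$ with error at most $\mu^6\eta^2$ satisfies
$$\bar\Phi(E)\ge d\mu k-O(\mu^3M+1)\ge d\mu k-\gamma\mu^2m,\tag{6}$$
provided $\mu$ is small enough.

Suppose instead that $\mathrm{ind}(G)\le k-\gamma m$. Every $y$ satisfies $\sum_vy_v-\sum_{uv}y_uy_v\le\mathrm{ind}(G)$. To see this, sample vertices independently with probabilities $y_v$, and delete one end of each induced edge. Hence
$$\Phi(y)\le(d\mu-2\mu^2)\sum_vy_v+2\mu^2\,\mathrm{ind}(G).$$
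For a feasible $E$, the average of $\sum_vy_v$ is at most $k+1$. So $\bar\Phi(E)\le d\mu k+d\mu-2\gamma\mu^2m$, which violates (6) for large $m$.

Since $\bar\Phi(E)$ is easily computed, error $\mu^6\eta^2$ suffices to decide the problem of Fact 1.

For (a), take $\eta=1/\lfloor\mu^3/\sqrt\epsilon\rfloor$. By (2), $n=2^{O(\sqrt\epsilon\,m)}$. The decision then takes time $2^{O((\kappa+\sqrt\epsilon)m)}$, contradicting Gap-ETH for small $\kappa$ and $\epsilon$.

For (b), take $\eta=1/m$ and $\epsilon=\mu^6/(2m^2)$. By (2), $n$ is polynomial in $m$, and $n^{1-2\delta}\zeta_{max}\le n^{-\delta}\le m^{-3}\le\epsilon$. ∎

In particular, under Gap-ETH these instances admit no scheme with running time $f(\epsilon)n^{O(1)}$, and no polynomial time algorithm with error $o(1)$.

### 4.2 BOSS in BNs of treewidth two

We now let one extra hidden bit influence the alarms. Their strengths become two-dimensional, so about $\sqrt m$ scales in each direction hold $m$ constraints. Using a reduction of size about $2^{\sqrt m}$ to prove a quasi-polynomial lower bound follows Aaronson, Impagliazzo and Moshkovitz [1], although our encoding differs from theirs.

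We start from a covering problem, obtained by the partition gadget of Lund and Yannakakis [7].

**Lemma 4** (Covering instance). *For each integer $b\ge1$ there are constants $f\ge2$ and $\gamma'>0$ such that a formula of size $n_0$ reduces in polynomial time to the following data:*

- *items in $f$ classes, with polynomially bounded positive integer weights, and an integer $k$;*
- *$m$ tuples, each with one item from every class, where $n_0\le m\le n_0^{1+o(1)}$.*

*Let $\mathrm{cov}(S)$ be the fraction of tuples that meet $S$. If the formula is satisfiable, some $S$ of weight at most $k$ has $\mathrm{cov}(S)=1$. Otherwise every $S$ of weight at most $bk$ has $\mathrm{cov}(S)\le1-\gamma'$.*

*Proof.* Apply Fact 2 with $\nu<1/(1024b^2)$. Items are pairs $(u,s)$ of a vertex and a label, classified by side and label. The weight is $|V_2|$ for $u\in V_1$ and $|V_1|$ for $u\in V_2$. Let $k=2|V_1||V_2|$. For each edge $uu'$ and each $Z\subseteq\Sigma$, form the tuple
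$$\{(u,s):\pi_{uu'}(s)\in Z\}\cup\{(u',s):s\notin Z\}.$$
Fill missing classes with dummy items of weight $bk+1$. Repeat the whole list if needed to get $m\ge n_0$. A satisfying labeling meets every tuple.

A set $S$ of weight at most $bk$ assigns to the vertices lists of labels, of average length at most $2b$ on each side. By biregularity, at most a quarter of the edges have an end whose list is longer than $16b$. If $S$ meets all tuples of an edge $uu'$, its two lists contain a consistent pair: take $Z$ to be the list of $u'$. If this held for half of the edges, random choices from the lists would satisfy a fraction at least $1/(4(16b)^2)>\nu$ in expectation. So $\gamma'=2^{-|\Sigma|-1}$ works. ∎

Discard unused items, leaving at most $fm$. We first analyze an *ideal* model, in which signals are state variables that can be observed exactly.

**One copy.** Take the vectors of Lemma 2 with $r=\lceil4/\delta\rceil$, and let $T$ be the largest magnitude of an entry. Set
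$$\Lambda=m^{2f},\qquad H=\Lambda^T,\qquad\rho=m^{-4},\qquad\alpha=\sigma=H^{-6f},\qquad\omega_0=\sigma^f/m.$$
Form a coincidence network with a switch for each item. Add an independent uniform *mode* $h\in\{1,2\}$ as a second parent of every alarm.

- Alarm $i=(j,e)$ belongs to the class-$j$ item of tuple $e$. It is positive with probability $a_i=\alpha\Lambda^{-\ell_1(i)-\ell_2(i)}$ if its switch is on, and $\rho\sigma a_i\Lambda^{-\ell_h(i)}$ otherwise.
- Each switch has one probe. It is positive with probability 1 if the switch is on, and $m^{-2}$ otherwise.

Put $p=\Pr(W=1)\,m(\rho\alpha)^f$.

**Lemma 5** (Detecting coverage). *Observe all alarms and the probes of a set $S$ of items. Then, uniformly in $S$,*
$$\Pr(W=1,\ \omega>3/m)\le p\,(\mathrm{cov}(S)+o(1)).$$
*If $\mathrm{cov}(S)=1$, then $\Pr(\omega\ge m/2)\ge(1-o(1))p$.*

*Proof.* Consider an outcome whose set $A$ of positive alarms has $|A|\le f$. Let $V(A)$ be the set of their switches, $\ell(A)$ the sum of their vectors, and $a(A)=\prod_{i\in A}a_i$. Let $q$ be the probability of the probe results given $W=0$. We have $L_v\in\{0,m^2\}$ for $v\in S$, and $L_v=1$ otherwise. Since $\sum_ia_i=o(1)$ and $\sigma H=o(1)$,
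$$\Pr(\text{outcome}|W=0)=(1-o(1))\,q\,a(A)(\rho\sigma)^{|A|}\,\frac{\Lambda^{-\ell_1(A)}+\Lambda^{-\ell_2(A)}}2.$$

Given $W=1$ and the mode, the probability divided by $q$ factors over the switches. A switch outside $V(A)$ contributes at most $1+\rho m^2=1+m^{-2}$. A switch in $V(A)$ contributes at most $\rho(L_v+o(1))$ times the product of the $a_i$ of its positive alarms. Thus
$$\Pr(\text{outcome}|W=1)\le(1+o(1))\,q\,a(A)\prod_{v\in V(A)}\rho\max\{1,L_v\}.\tag{7}$$
It follows that
$$\omega\le\frac{2+o(1)}m\,\sigma^{f-|A|}\rho^{|V(A)|-|A|}\Lambda^{\min_h\ell_h(A)}\prod_{v\in V(A)}\max\{1,L_v\}.$$
The last product is at most $\Lambda$, and $\rho^{-f}=\Lambda^2$. Write $A_e$ for the $f$ alarms of tuple $e$. We obtain $\omega\le3/m$ in each of these cases:

- $|A|<f$, since $\sigma\Lambda^3H^f\le1$;
- $|A|=f$ and both coordinates of $\ell(A)$ are at most $-3$;
- $A$ has one alarm in each class, and $\ell(A)$ has a negative coordinate;
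- $A=A_e$ and $S$ misses $e$.

By Lemma 2, four kinds of set remain. We bound their probabilities given $W=1$, using (7) without probes when $|A|=f$.

- Sets with $|A|>f$ have total probability at most $(fm\alpha H^2)^{f+1}\le(\rho\alpha)^f$.
- Sets of size $f$ with a repeated class and both coordinates at least 3 have total probability $O((fm)^f\alpha^f\Lambda^{-6})\le(\rho\alpha)^f$.
- Sets with one alarm per class and a non-negative, nonzero sum have total probability $O(m^f(\rho\alpha)^f/\Lambda)\le(\rho\alpha)^f$.
- Each $A_e$ for which $S$ meets $e$ has probability at most $(1+o(1))(\rho\alpha)^f$.

Summing proves the first claim.

For the second, consider the event that $W=1$, exactly the switches of $e$ are on, and $A=A_e$. These $m$ events are disjoint, and each has probability $(1-o(1))p/m$. On such an event, $\prod_{v\in e}L_v\ge m^2$. Its outcome therefore has probability at least $(1-o(1))q(\rho\alpha)^fm^2$ given $W=1$, and at most $q(\rho\sigma\alpha)^f$ given $W=0$. Hence $\omega\ge(1-o(1))m$. ∎

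**Groups.** Fix $\epsilon\in(0,1/2)$. Let $\xi=\lceil\ln(2/\epsilon)\rceil$, and apply Lemma 4 with $b=\lceil256\xi/\epsilon^2\rceil$. Choose a constant $D$ with $(1-\gamma')^{D/2}\le\epsilon/(4\xi)$. Take $N=\lceil\xi/p^D\rceil$ groups, each of $D$ independent copies. Group $c$ has one hypothesis $X^c$, the conjunction of its $D$ targets, computed by a chain of AND gates.

Let $\mathbf S=(S_{cj})$ give a set of items for each copy. Let $R^*(\mathbf S)$ be the ideal reward when all alarms and these probes are observed. Define
$$\Psi(\mathbf S)=\frac1N\sum_{c=1}^N\prod_{j=1}^D\mathrm{cov}(S_{cj}).$$
The posterior $q_c$ of $X^c$ is the product of the posteriors of its targets. So $q_c>3/m$ requires $\omega>3/m$ in all $D$ copies. By Lemma 5 and $Np^D=\xi+o(1)$,
$$R^*(\mathbf S)\le\frac3m+\sum_c\Pr\Big(X^c=1,\ q_c>\frac3m\Big)\le\xi\Psi(\mathbf S)+o(1).\tag{8}$$
If every $S_{cj}$ has coverage 1, each group independently reaches $q_c\ge1-2D/m$ with probability at least $(1-o(1))p^D$. In that case
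$$R^*(\mathbf S)\ge1-\exp(-\xi)-o(1)\ge1-\epsilon/2-o(1).\tag{9}$$

**Locks.** We now replace exact observations by tests that BOSS permits. Each signal is hidden in a parity, so that buying a small fraction of its tests reveals almost nothing. The analysis is the XOR lemma for statistical distance (see [14]).

Give each alarm *price* 1, and each probe a price equal to $fm$ times the weight of its item. Let $P$ be the total price over all copies. Set $t=P^2$ and $\zeta=P^{-\lceil6/\delta\rceil}$.

The *lock* of a signal of price $u$ has $ut$ Boolean *shares*. They are uniformly random subject to their parity being the signal. To generate them, add $ut-1$ fair bits to the signal along a chain of XOR gates, and use these bits and the final result.

Each share has $K$ leaves as children. A leaf equals 1 with probability $\zeta/m$ if its share is 1, and never otherwise. Every leaf is a hypothesis and has a test with cost 1, $\theta=0$, and false positive rate $\zeta$. There are no other tests, and the hypotheses are exactly the leaves and the $X^c$. The posterior of a leaf never exceeds $1/m$, even when its share is known.

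Depending on its share, a test is positive with probability $p_0=\zeta$ or $p_1=\zeta+(1-\zeta)\zeta/m$. The *affinity* $\beta=\sqrt{p_0p_1}+\sqrt{(1-p_0)(1-p_1)}$ satisfies
$$\frac{(p_1-p_0)^2}{8p_1}\le1-\beta\le\zeta.$$
Choose $K$ with $t^{-3}\le\beta^K\le t^{-2}$, so that $1/\zeta\le K=O(m^2\log t/\zeta)$. The budget is
$$B=NDfm(k+1)\,tK.$$

Call a lock *open* under $E$ if $E$ contains at least $1/16$ of its tests. Let $\mathbf S(E)$ list the items whose probes have open locks.

**Lemma 6** (Simulation). *Every $E$ satisfies $\hat R(E)\le R^*(\mathbf S(E))+o(1)$. If $E$ contains all tests in the locks of all alarms and of the probes in $\mathbf S$, then $\hat R(E)\ge R^*(\mathbf S)-o(1)$.*

*Proof.* The two laws of $j$ tests of one share have affinity $\beta^j$. By the standard affinity inequalities, their total variation distance lies between $1-\beta^j$ and $\sqrt{1-\beta^{2j}}$.

A fully tested share can thus be decoded with error probability at most $t^{-2}$. There are $Pt$ shares, so all decodings succeed except with probability at most $1/P$. This proves the second claim.

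For the first, consider a lock with $l\ge t$ shares that is not open. Let $F_0^s,F_1^s$ be the two laws of the selected tests of share $s$. The laws of the lock's outcomes, given the two values of its signal, differ by $2^{1-l}\bigotimes_s(F_0^s-F_1^s)$. Their distance is therefore the product of the distances for the shares. At least $t/2$ shares have fewer than $K/8$ selected tests. So the product is at most
$$(1-t^{-3/4})^{t/4}\le\exp(-t^{1/4}/4).$$

Replace the outcomes of every such lock by an independent sample for signal value 0. There are at most $P$ locks, so the joint law with the $X^c$ changes by $o(1)$. All outcomes can now be generated from the signals of the open locks. They therefore yield reward at most $R^*(\mathbf S(E))$ on the hypotheses $X^c$. The leaves add at most $1/m$. ∎

**Theorem 2** (Inapproximability of BOSS at treewidth two). *Fix $\delta\in(0,1)$ and $\epsilon\in(0,1/2)$, and assume ETH. No algorithm running in time $n^{(\log n)^{1-\delta}}$ can find a selection of reward at least $\epsilon$ on every $\delta$-restricted instance of treewidth two whose optimum is at least $1-\epsilon$. This holds even if the algorithm may spend $B/\epsilon$.*

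*Proof.* We first check the restrictions. Deleting the mode from the moral graph of a copy leaves a tree. The AND and XOR chains become chains of triangles. All these pieces are joined at cut vertices, so the treewidth is two. We have $n=O(PtK)$ and $n\ge1/\zeta$, whence
$$n\zeta=O(P^3m^2\log P)\le P^6\le n^\delta.$$
Thus the instance is $\delta$-restricted. It can be built in time polynomial in $n$, and
$$\log n=O(T\log m)\le n_0^{1/2+1/r+o(1)}.$$

If the formula is satisfiable, the budget pays for all alarm locks and the locks of a full cover in every copy. By (9) and Lemma 6, the optimum is at least $1-\epsilon$. By (8) and Lemma 6, any $E$ of reward at least $\epsilon$ has $\Psi(\mathbf S(E))>\epsilon/(2\xi)$.

Now let the formula be unsatisfiable, and let $|E|\le B/\epsilon$. The open locks have total price at most $16|E|/(tK)$. So the average weight of the sets $S_{cj}$ is at most $32k/\epsilon$. Call a copy *rich* if its set weighs more than $bk$. By Markov's inequality, at most a fraction $64/(\epsilon b)$ of the groups contain $D/2$ or more rich copies. Lemma 4 then gives
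$$\Psi(\mathbf S(E))\le\frac{64}{\epsilon b}+(1-\gamma')^{D/2}\le\frac\epsilon{2\xi}.$$

We can therefore decide satisfiability by running the supposed algorithm for its allotted time, checking the cost of its output, and computing $\Psi$. Since $r\ge4/\delta$, we have $(1/2+1/r)(2-\delta)<1$. The total time is $2^{o(n_0)}$, contradicting ETH. ∎

## 5 Summary

We have proved conditional lower bounds showing that the false positive restriction in [13] is optimal up to a factor $n^\delta$, for every fixed $\delta>0$. When $\zeta_{max}=o(1/n)$, vanishing error is achievable in polynomial time on trees and at bounded treewidth. At $\zeta_{max}\le n^{-1+\delta}$, vanishing error is impossible on trees under Gap-ETH. At treewidth two, every constant error below 1 is impossible in polynomial time under ETH.

Theorem 1 leaves open whether trees admit a polynomial time algorithm for each fixed $\epsilon$, with an exponent that grows as $\epsilon$ decreases. Our instances also rely on many weakly informative tests. The complexity when all conditional probabilities are bounded away from 0 and 1 is a further question.
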